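# Minimum transmission power for Lyapunov-certified wireless control of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power needed to control a nonlinear plant over a lossy wireless link with acknowledgements. The loop is known through a Lyapunov function that contracts by a given factor when a packet arrives and grows by at most a given factor otherwise. A policy must make the expectation of this function decay at a prescribed rate for every such loop. Varma, Postoyan, Quevedo and Morărescu proposed a sufficient condition for threshold policies on i.i.d. channels. We show that it does not ensure the rate, give the exact condition, and then treat all causal policies. On any stationary ergodic channel where full power meets the requirement with some margin, a policy that delivers an explicit fraction of the packets can be made to meet it at no extra average power, and no smaller fraction suffices. If moreover the channel is i.i.d. or sensing is free, we obtain the minimum power and a policy attaining it. Threshold policies can be worse by an arbitrarily large factor. Finally, for i.i.d. channels and almost every strictly feasible rate, requiring the decay from every starting time with overshoot $K$ costs an extra $(c+o(1))/\log^2K$, with $c\ge0$ explicit.

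## I. Introduction

The radio often dominates the energy budget of a wireless sensor. In a wireless networked control system (WNCS), reducing its power causes packet losses, which slow down or destabilize the loop. This paper asks for the least average power compatible with a given convergence rate.

For linear plants, power has been adapted to the plant and channel states [2] and to the time since the last reception [3]. In [4], it is minimized under the constraint that a Lyapunov function decreases in expectation at every step. The minimum stabilizing power over a Gaussian fading channel is studied in [5]. The event-triggered schemes of [6], [7] enforce a second-moment decay rate and come with upper bounds on the fraction of slots used.

For nonlinear plants, the closest work is that of Varma, Postoyan, Quevedo and Morărescu [1], whose model we adopt. Their *threshold policies* wait $n$ slots after each reception and then transmit whenever the i.i.d. channel is good enough. Their main result, [1, Theorem 1], asserts that a condition $\beta(n,\eta)\le\mu$ makes the expected Lyapunov function decay at rate $\mu$. Related designs cover multiple links [8], state-dependent Markov channels [9] and event triggering [10]. These works use sufficient conditions within a chosen family of policies. To our knowledge, the optimum over all causal policies in the model of [1] has not been determined.

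We obtain the following results. Throughout, necessity and optimality refer to the class of all loops satisfying the Lyapunov assumption of [1].

- We show that the rate claim of [1, Theorem 1] is false as stated, and give the necessary and sufficient condition for threshold policies (Proposition 1).
- We identify the condition of [1] as a bound on the frequency of receptions, and prove that this bound is necessary for every policy on every stationary ergodic channel. If full power meets the requirement with some margin, the bound becomes sufficient after adding a safeguard that uses no average power (Theorem 1).
- Under the same margin condition, for i.i.d. channels or free sensing, we find the minimum power over all causal policies (Theorem 2). On i.i.d. channels, valid threshold policies always exceed this value, by a factor that can be arbitrarily large (Proposition 3).
- For i.i.d. channels and almost every strictly feasible rate, we find the exact coefficient of $1/\log^2K$ in the cost of a time-uniform guarantee with overshoot $K$ (Theorem 3). The case $K=1$ is the per-step constraint used in [4].

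Several ingredients come from other fields. A rarely used high-power mode, which lets the peak constraint govern the tails while the average constraint governs the rate, is known in feedback communication [11]. Our counter is, up to sign, the delivery debt of [12]. Inverse-square laws for power with a buffer go back to [13]; see [14] for drift control on an interval and [15] for the cotangent drift. Our problem has no buffer, and the lower bound in Theorem 3 rests on constructing one from an arbitrary policy.

Section II sets up the problem. Section III treats convergence and Section IV treats power. Section V gives an example and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** We write $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$, and $\mathbf 1\{\cdot\}$ for an indicator. Logarithms are natural. Time indices are nonnegative integers, so sums over $i<t$ start at $0$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$.

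## II. Problem statement

### A. Plant and controller model

A plant $x_p(t+1)=f_p(x_p(t),u(t))$ with output $y=g_p(x_p)$ is regulated by a controller $x_c(t+1)=f_c(x_c(t),y(t))$, $u=g_c(x_c,y)$. Let $s(t)=1$ if $y(t)$ reaches the controller, and $s(t)=0$ otherwise. In the latter case the controller uses a stored value $\hat y(t)$ instead. The next stored value is obtained by applying a holding function $\hat f$ to the value just used. With $\chi:=(x_p,x_c,\hat y)$, the loop has the form

$$
\chi(t+1)=\begin{cases}f_S(\chi(t))&\text{if }s(t)=1,\\ f_U(\chi(t))&\text{if }s(t)=0.\end{cases}\tag{1}
$$

We fix constants $a_S\in(0,1)$ and $a_U>a_S$.

**Standing Assumption 1 (SA1).** There are a function $V$ and $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that, for all $\chi$,

$$
\underline\alpha(|\chi|)\le V(\chi)\le\overline\alpha(|\chi|),\qquad V(f_S(\chi))\le a_SV(\chi),\qquad V(f_U(\chi))\le a_UV(\chi).\tag{2}
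$$

Ways to verify SA1 are given in [1, Section V]. We omit the case $a_S=0$, in which one reception brings the state to the origin for good.

### B. Communication setup

**Standing Assumption 2 (SA2).** The channel gain $h(t)$ is a stationary ergodic process on a finite set $\mathcal H\subset\mathbb R_{\ge0}$, with known law and marginal $\rho$. The transmitter learns $h(t)$ if it senses the channel, written $q(t)=1$, at a cost $P_S\ge0$. Otherwise $q(t)=0$.

**Standing Assumption 3 (SA3).** With transmit power $P(t)\in[0,P_{\max}]$,

$$
s(t)=\mathbf 1\{U(t)<\psi(P(t)h(t))\},\tag{3}
$$

where the $U(t)$ are i.i.d., uniform on $[0,1]$ and independent of the channel. The function $\psi:\mathbb R_{\ge0}\to[0,1)$ is continuous and nondecreasing, with $\psi(0)=0$. An acknowledgement reveals $s(t)$ to the transmitter before slot $t+1$.

These assumptions are weaker than those of [1], where $h$ is i.i.d. and $\psi$ is sigmoidal.

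### C. Transmission policies

A *policy* $\Pi$ chooses $q(t)$ and then $P(t)$, using all measurements and acknowledgements obtained so far and independent random draws. Let $\mathcal F_t$ be generated by the gains, the variables $U$ and the draws of the slots before $t$. Put $\eta(t):=\mathbb E[s(t)\mid\mathcal F_t]$.

A *rule* is a policy for a single slot, without memory. Its success probability and expected cost are computed with $h\sim\rho$. The largest success probability is

$$
\bar\eta:=\sum_{h\in\mathcal H}\rho(h)\psi(P_{\max}h).
$$

A *threshold policy* with parameters $(n,\eta)$ is idle in the first $n$ slots and in the $n$ slots after each reception. In every other slot, called an attempt, it applies a fixed rule with success probability $\eta\in(0,1)$. This covers the constant power and channel inversion policies of [1].

### D. Objectives

Fix a rate $\mu\in(a_S,\min\{1,a_U\})$ and an overshoot $K\ge1$.

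**Definition 1.** A policy is *$K$-admissible* if, for every loop and function $V$ satisfying SA1, every $\chi(0)$ and every $t$,

$$
\mathbb E[V(\chi(t))]\le K\mu^tV(\chi(0)).\tag{4}
$$

It is *uniformly $K$-admissible* if, for all these loops and all $t,k$, almost surely,

$$
\mathbb E[V(\chi(t+k))\mid\mathcal F_t]\le K\mu^kV(\chi(t)).\tag{5}
$$

Property (4) implies $\sum_t\mathbb E[\underline\alpha(|\chi(t)|)]<\infty$, which is the stochastic stability of [1]. That paper grants a reception in the first slot and allows no overshoot. Starting the clock one slot later, its requirement is $K$-admissibility with $K=\mu/a_S$.

The cost to be minimized is

$$
J(\Pi):=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[P(t)+P_Sq(t)].\tag{6}
$$

## III. Stochastic stability and control performance

Define

$$
b:=\frac{a_U}{\mu},\quad \theta:=\log\frac{a_U}{a_S},\quad r:=\frac{\log b}{\theta},\quad \eta_\mu:=\frac{a_U-\mu}{a_U-a_S},\quad \gamma(\eta):=\frac{\eta a_S+(1-\eta)a_U}{\mu}.\tag{7}
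$$

Then $a_S^ra_U^{1-r}=\mu$ and $\gamma(\eta_\mu)=1$. The inequality of arithmetic and geometric means gives $0<r<\eta_\mu<1$. From the acknowledgements, the transmitter can compute

$$
Z(t):=\sum_{i<t}(s(i)-r),\qquad M(t):=e^{-\theta Z(t)}.\tag{8}
$$

A reception multiplies $M$ by $a_S/\mu$, and any other slot multiplies it by $b$. Hence

$$
\mathbb E[M(t+1)\mid\mathcal F_t]=\gamma(\eta(t))M(t).\tag{9}
$$

**Lemma 1.** A policy is $K$-admissible if and only if $\mathbb E[M(t)]\le K$ for all $t$. It is uniformly $K$-admissible if and only if $\mathbb E[M(t+k)\mid\mathcal F_t]\le KM(t)$ almost surely for all $t,k$.

*Proof.* By (2), $V(\chi(t+k))\le\mu^kV(\chi(t))M(t+k)/M(t)$, which gives sufficiency. For necessity, take the scalar loop

$$
f_p(x_p,u)=\sqrt{a_U}\,x_p+u,\quad y=x_p,\quad g_c(y)=(\sqrt{a_S}-\sqrt{a_U})\,y,\quad \hat f=0.\tag{10}
$$

It satisfies SA1 with $V=(|x_p|+|\hat y|)^2$. If $\hat y(0)=0$, then $V(\chi(t))=\mu^tM(t)V(\chi(0))$. ∎

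**Remark 1.** For a fixed initial condition, the state of (10) is a function of past acknowledgements. All lower bounds below therefore also hold for event-triggered policies that read the plant state.

### A. Exact condition for threshold policies

**Proposition 1.** Let the channel be i.i.d. For a threshold policy with parameters $(n,\eta)$, put

$$
G:=\eta\,\frac{a_Sa_U^n}{\mu^{n+1}}+(1-\eta)\frac{a_U}{\mu}.\tag{11}
$$

If $G\le1$, the policy is $(\mu/a_S)$-admissible. If $G>1$, it is not $K$-admissible for any $K$.

*Proof.* Let $j(t)\in\{0,\dots,n\}$ be the number of idle slots remaining at time $t$, and let $N(t):=b^{j(t)}M(t)$. Then $N(0)=b^n$. An idle slot leaves $N$ unchanged, and an attempt multiplies it by $G$ in conditional expectation.

If $G\le1$, then $\mathbb E[M(t)]\le\mathbb E[N(t)]\le b^n$. Since $b>1$, the inequality $G\le1$ also forces $a_Sb^n/\mu\le1$. Lemma 1 gives the first claim.

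Let $G>1$, and let $A(t)\ge\lfloor t/(n+1)\rfloor$ count the attempts before $t$. As $N(t)G^{-A(t)}$ is a martingale,

$$
\mathbb E[M(t)]\ge b^{-n}\mathbb E[N(t)]\ge G^{\lfloor t/(n+1)\rfloor}\to\infty.\qquad∎
$$

The condition of [1, Theorem 1] is $\beta(n,\eta):=\big((a_Sa_U^n)^\eta a_U^{1-\eta}\big)^{1/(1+n\eta)}\le\mu$. Taking logarithms shows that

$$
\beta(n,\eta)\le\mu\iff\Big(\frac{a_Sa_U^n}{\mu^{n+1}}\Big)^{\eta}\Big(\frac{a_U}{\mu}\Big)^{1-\eta}\le1\iff\frac{\eta}{1+n\eta}\ge r.\tag{12}
$$

It thus replaces the arithmetic mean (11) by a geometric mean. The proof in [1] bounds $\mathbb E[\log V]$ and then exponentiates, which does not bound $\mathbb E[V]$ from above. Section V gives an instance where (12) holds and $\mathbb E[V(\chi(t))]$ diverges. This refutes the rate claim of [1, Theorem 1]; we do not dispute its qualitative stability claim.

### B. Main result

The last inequality in (12) says that a fraction at least $r$ of the slots carry a reception. For a general policy, we express this as

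$$
\lim_{t\to\infty}\mathbb E[Z(t)^-]/t=0.\tag{13}
$$

We also need the overshoot of permanent full-power transmission,

$$
K_0:=\sup_{t\ge1}\ \mathbb E\prod_{i<t}\gamma\big(\psi(P_{\max}h(i))\big).\tag{14}
$$

Suppose that $K_0<K$. Let $\Pi^0$ be a policy satisfying (13), and mark its variables with a superscript $0$. Set

$$
m_t:=\frac{K-K_0}{bK(t+1)(t+2)},\qquad d_t:=\sup_{k\ge t}\frac{\mathbb E[Z^0(k)^-]+\sqrt k}{k},\qquad\delta_t:=\min\{1,\sqrt{d_t}\},\tag{15}
$$

where the last two definitions apply for $t\ge1$, and $\delta_0:=1$. Let $\zeta(t)$ be independent Bernoulli variables with means $\delta_t$. The *safeguarded version* of $\Pi^0$ runs $\Pi^0$ internally, computes $M$ from the true receptions, and acts as follows.

- If $M(t)\le m_t$ and $\zeta(t)=0$, it follows $\Pi^0$ and passes on the true acknowledgement.
- Otherwise it *overrides* the slot: it senses the channel and transmits at $P_{\max}$. It gives $h(t)$ to $\Pi^0$ only if requested. It reports a reception to $\Pi^0$ with probability $\psi(P^0(t)h(t))/\psi(P_{\max}h(t))$ if $s(t)=1$, and reports a loss in all other cases.

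**Theorem 1.** Under SA1–SA3, the following hold for every $K\ge1$.

1. A $K$-admissible policy exists if and only if $K_0\le K$. In that case $\bar\eta>r$.
2. Every $K$-admissible policy satisfies (13).
3. If $K_0<K$ and $\Pi^0$ satisfies (13), then its safeguarded version is $K$-admissible and has cost $J(\Pi^0)$. The probability that slot $t$ is overridden tends to zero.

*Proof.* Put $\bar\psi(t):=\psi(P_{\max}h(t))$, $\bar s(t):=\mathbf 1\{U(t)<\bar\psi(t)\}$ and

$$
\bar M(k,t):=\prod_{k\le i<t}e^{-\theta(\bar s(i)-r)}.
$$

Every policy has $s\le\bar s$, so $M(t)\ge\bar M(0,t)$, with equality at full power. Conditioning on the channel gives $\sup_{t\ge1}\mathbb E[\bar M(0,t)]=K_0$. Lemma 1 yields the equivalence in item 1.

If $K_0<\infty$, Jensen's inequality in (14) gives $\mathbb E[\log\gamma(\bar\psi(0))]\le0$. Since $\gamma(0)>1$, we have $\bar\psi(0)\in(0,1)$ with positive probability. By concavity, $\log\gamma(x)\ge\theta(r-x)$ on $[0,1]$, strictly on $(0,1)$. Hence $\theta(r-\bar\eta)<0$.

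Item 2 follows from $\theta Z(t)^-\le M(t)$. Item 3 is proved in Appendix A. ∎

When $K_0<K$, minimizing power under (4) is therefore equivalent to minimizing it under the throughput constraint (13). In particular, the designs of [1] can be repaired for free whenever the problem is feasible at all.

**Corollary 1.** Let the channel be i.i.d. and $K=\mu/a_S$. If $\bar\eta<\eta_\mu$, no policy is $K$-admissible. If $\bar\eta\ge\eta_\mu$, every threshold policy with $\beta(n,\eta)\le\mu$ has a $K$-admissible safeguarded version with the same cost.

*Proof.* Here $K_0=\sup_{t\ge1}\gamma(\bar\eta)^t$. This is infinite in the first case and at most $1<K$ in the second. The times between receptions are i.i.d. with mean $n+1/\eta$, so $Z(t)/t\to\eta/(1+n\eta)-r$ almost surely and in $L^1$. Thus (12) is equivalent to (13), and Theorem 1 applies. ∎

## IV. Policy design

### A. General cost minimization

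Let $\mathcal R\subset\mathbb R^2$ be the set of pairs (success probability, expected cost) of all rules. A deterministic rule either uses one power without sensing, or senses and uses one power per gain. The pairs of these rules form a compact set whose convex hull is $\mathcal R$. Define

$$
C(\eta):=\min\{c:(\eta,c)\in\mathcal R\},\qquad\eta\in[0,\bar\eta],\tag{16}
$$

and let $\mathsf R(\eta)$ be a rule attaining the minimum.

The function $C$ is convex, vanishes at $0$ and is positive elsewhere. Hence $C(\eta)/\eta$ is nondecreasing and $C$ is increasing. When $\bar\eta>r$, it has a subgradient $c_1>0$ at $r$. By convex duality, $C(r)=\max_{\nu\ge0}\{\nu r-\Phi(\nu)\}$, where

$$
\Phi(\nu)=\max\Big\{\max_p\Big[\nu\sum_h\rho(h)\psi(ph)-p\Big],\ \sum_h\rho(h)\max_p\,[\nu\psi(ph)-p]-P_S\Big\}\tag{17}
$$

and $p$ ranges over $[0,P_{\max}]$. Computing $C(r)$ thus involves only scalar maximizations.

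On an i.i.d. channel, the action of any policy in slot $t$ is a rule conditionally on $\mathcal F_t$. Therefore

$$
\mathbb E[P(t)+P_Sq(t)\mid\mathcal F_t]\ge C(\eta(t)).\tag{18}
$$

**Theorem 2.** Suppose that $K_0<K$, and that the channel is i.i.d. or $P_S=0$. Then

$$
\min\{J(\Pi):\Pi\text{ is $K$-admissible}\}=C(r)=C\Big(\frac{\log(a_U/\mu)}{\log(a_U/a_S)}\Big).
$$

The minimum is attained by safeguarding the policy that applies $\mathsf R(r)$ in every slot.

*Proof.* For every policy, the pair $(\mathbb E[s(t)],\mathbb E[P(t)+P_Sq(t)])$ belongs to $\mathcal R$. On an i.i.d. channel, this follows by conditioning on $\mathcal F_t$. If $P_S=0$, use the rule that senses and then draws its power from the law of $P(t)$ given $h(t)$.

The expected cost of slot $t$ is thus at least $C(r)+c_1(\mathbb E[s(t)]-r)$. For a $K$-admissible policy, Jensen's inequality gives $\mathbb E[Z(T)]\ge-\theta^{-1}\log K$. Hence

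$$
\sum_{t<T}\mathbb E[P(t)+P_Sq(t)]\ge TC(r)-c_1\theta^{-1}\log K,\tag{19}
$$

and $J\ge C(r)$.

Repeating $\mathsf R(r)$ costs $C(r)$. Given the channel, its receptions are independent, with means that are a fixed function of $h(t)$ averaging to $r$. The ergodic theorem and a variance bound give $Z(t)/t\to0$ in $L^1$. Item 3 of Theorem 1 completes the proof. ∎

With free sensing, channel memory thus affects feasibility, through $K_0$, but not the minimum power when $K_0<K$.

For i.i.d. channels, the only feasible case not covered is $\bar\eta=\eta_\mu$ with $K=1$. There, (9) forces $\eta(t)=\bar\eta$ almost surely, and the minimum is $C(\bar\eta)$. Since $K>1$ in the setting of [1], that setting is solved completely: it is feasible exactly when $\bar\eta\ge\eta_\mu$, and the minimum power is then $C(r)$.

### B. Two-level policies

On an i.i.d. channel, a simpler time-invariant policy is optimal.

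**Proposition 2.** Let the channel be i.i.d. with $\bar\eta>\eta_\mu$, and put $m:=(\bar\eta-\eta_\mu)/(\bar\eta-r)$. Transmit at $P_{\max}$ when $M(t)>m$, and apply $\mathsf R(r)$ otherwise. This policy is $1$-admissible and has cost $C(r)$.

*Proof.* Write $\bar\gamma:=\gamma(\bar\eta)$. By (9),

$$
\mathbb E[M(t+1)\mid\mathcal F_t]\le\bar\gamma M(t)+(\gamma(r)-\bar\gamma)m=\bar\gamma M(t)+1-\bar\gamma.
$$

Hence $\mathbb E[M(t)]\le1$ by induction.

Let $z:=\theta^{-1}\log(1/m)>0$ and $X(t):=(Z(t)-z)^+$. If $Z(t)\ge z$, the next increment of $Z$ has mean zero and modulus at most one. If $Z(t)<z$, then $X(t+1)\le1$. In both cases $\mathbb E[X(t+1)^2\mid\mathcal F_t]\le X(t)^2+1$, so $\mathbb E[Z(T)]\le z+\sqrt T$.

On the other hand, $\mathbb E[Z(T)]=(\bar\eta-r)\sum_{t<T}\Pr(M(t)>m)$. The policy therefore departs from $\mathsf R(r)$ in $O(\sqrt T)$ of the first $T$ slots on average. ∎

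### C. Comparison with threshold policies

**Proposition 3.** On an i.i.d. channel, every threshold policy that is $K$-admissible for some $K$ satisfies

$$
J>\frac r{\eta_\mu}C(\eta_\mu)\ge C(r).
$$

For any fixed $a_S,a_U,\mu$, the ratio of the last two quantities is unbounded over i.i.d. links with $\bar\eta>\eta_\mu$.

*Proof.* Proposition 1 gives $\gamma(\eta)\le G\le1$, so $\eta\ge\eta_\mu$. The two numbers averaged in (11) differ, because $b>1\ge G$. Their geometric mean is therefore below $1$, and as in (12), $\eta/(1+n\eta)>r$. Attempts have frequency $1/(1+n\eta)$, so

$$
J\ge\frac{C(\eta)}{1+n\eta}>r\,\frac{C(\eta)}\eta\ge r\,\frac{C(\eta_\mu)}{\eta_\mu}\ge C(r).
$$

For the second claim, take $P_S=0$, $\psi(x)=e^{-1/x}$, and $P_{\max}$ with $\psi(P_{\max})>\eta_\mu$. Let $\mathcal H=\{1,H\}$ with $\rho(H)=\rho_1\in(r,\eta_\mu)$. Transmitting only at gain $H$, with power $\psi^{-1}(r/\rho_1)/H$, shows that $C(r)\to0$ as $H\to\infty$. A rule with success probability $\eta_\mu$ must obtain at least $\eta_\mu-\rho_1$ of it at gain $1$. Since $\psi(p)\le p$, we get $C(\eta_\mu)\ge\eta_\mu-\rho_1$ for every $H$. ∎

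### D. Time-uniform guarantees

The optimal policies above can accumulate a large surplus $Z$ and spend it later, so they need not satisfy (5). This matters under disturbances. If a constant $w_0\ge0$ is added to the last two bounds in (2), unrolling the recursion shows that a uniformly $K$-admissible policy ensures

$$
\mathbb E[V(\chi(t))]\le K\mu^tV(\chi(0))+\frac{Kw_0}{1-\mu}.
$$

Let $J_{\rm u}(K)$ be the infimum of $J$ over uniformly $K$-admissible policies.

**Theorem 3.** Let the channel be i.i.d. with $\bar\eta>\eta_\mu$. Then $J_{\rm u}(1)=C(\eta_\mu)$, and $0\le J_{\rm u}(K)-C(r)=O(1/\log K)$ as $K\to\infty$. If in addition

$$
C(r+x)=C(r)+c_1x+\tfrac12c_2x^2+o(x^2)\quad\text{as }x\to0\tag{20}
$$

for some $c_2\ge0$, then

$$
\lim_{K\to\infty}(\log K)^2\big(J_{\rm u}(K)-C(r)\big)=\frac{\pi^2}{2}\,c_2\,\theta^2r^2(1-r)^2.\tag{21}
$$

*Proof.* By (9) and Lemma 1, uniform $1$-admissibility means that $\eta(t)\ge\eta_\mu$ almost surely for all $t$. With (18), this gives $J_{\rm u}(1)=C(\eta_\mu)$. Theorem 2 gives $J_{\rm u}(K)\ge C(r)$. The asymptotic upper and lower bounds are proved in Appendices B and C. ∎

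A convex function has a second-order expansion almost everywhere. Hence (20) holds for almost every $\mu$ with $\bar\eta>\eta_\mu$.

## V. Numerical example

Take the loop (10) with $a_U=4$ and $a_S=1/16$, that is, $x_p(t+1)=2x_p(t)+u(t)$ with feedback gain $-7/4$. Let $\mu=1/2$, $\mathcal H=\{1\}$, $\psi(x)=e^{-1/x}$, $P_{\max}=10$ and $P_S=0$. All standing assumptions of [1] hold, and

$$
r=\tfrac12,\qquad\eta_\mu=\tfrac89,\qquad\bar\eta=e^{-0.1}\approx0.905.
$$

Here $C(\eta)=e\eta$ for $\eta\le1/e$, and $C(\eta)=1/\log(1/\eta)$ for $1/e\le\eta\le\bar\eta$.

The constant power $1/\log2$ with $n=0$ gives $\eta=1/2$ and $\beta=\mu$, so [1, Theorem 1] accepts it. However, each slot multiplies $\mathbb E[V]$ by $65/32$. By Proposition 1, a valid threshold policy needs $n=0$ and $\eta\ge8/9$.

The policy of Proposition 2 has $m\approx0.039$. It uses power $1/\log2$ when receptions outnumber losses by at least two, and power $10$ otherwise.

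| Policy | Average power | $\mathbb E[V(\chi(t))]/V(\chi(0))$, with $\hat y(0)=0$ |
|---|---|---|
| Constant power with $\beta=\mu$ | $1/\log2\approx1.44$ | $(65/32)^t$ |
| Best valid threshold policy | $1/\log(9/8)\approx8.49$ | $2^{-t}$ |
| Two-level policy | $1/\log2\approx1.44$ | at most $2^{-t}$ |

The gap between $r$ and $\eta_\mu$ is much smaller when $a_S$ and $a_U$ are close. For the robot arm of [1], where $a_S=0.98$, $a_U=1.0009$ and $\mu=0.999$, we have $r\approx0.0900$ and $\eta_\mu\approx0.0909$.

## VI. Conclusions

For the loops described by SA1, the peak power decides whether a mean convergence rate can be guaranteed. When it can be guaranteed with some margin, the average power needed is that of delivering a fraction $r$ of the packets. We evaluated this power for i.i.d. channels and for ergodic channels with free sensing, and we quantified the cost of time uniformity in the i.i.d. case.

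For correlated channels with costly sensing, Theorem 1 reduces the problem to a throughput problem, which we have not solved. The exact order of $J_{\rm u}(K)-C(r)$ when $c_2=0$ also remains open, as does the case of unreliable acknowledgements.

## Appendix

### A. Proof of item 3 of Theorem 1

*Admissibility.* Fix $t\ge1$. If every slot before $t$ is overridden, then $M(t)=\bar M(0,t)$. Otherwise, let $k<t$ be the last slot that is not overridden. Then $M(k+1)\le bm_k$ and $M(t)=M(k+1)\bar M(k+1,t)$. In both cases,

$$
M(t)\le\bar M(0,t)+b\sum_{k<t}m_k\bar M(k+1,t).
$$

By stationarity, $\mathbb E[\bar M(k+1,t)]\le\max\{1,K_0\}\le K$. Since $\sum_km_k=(K-K_0)/(bK)$, we obtain $\mathbb E[M(t)]\le K$.

*The internal policy.* Let $s^0(t)$ be the acknowledgement reported to $\Pi^0$. Condition on the whole sequences $h$ and $\zeta$, on the draws of $\Pi^0$, and on the past. Write $\psi^0:=\psi(P^0(t)h(t))$. Whether or not slot $t$ is overridden, the pair $(s^0(t),\bar s(t))$ equals $(1,1)$, $(0,1)$ and $(0,0)$ with probabilities $\psi^0$, $\bar\psi(t)-\psi^0$ and $1-\bar\psi(t)$.

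By induction, the process $(h,q^0,P^0,s^0,\bar s)$ has the same law as when $\Pi^0$ runs alone, and it is independent of $\zeta$.

*Overrides are rare.* We have $s\ge s^0+\zeta(\bar s-s^0)$ in every slot. Put

$$
\bar Z(t):=\sum_{i<t}(\bar s(i)-r),\qquad R(t):=\sum_{i<t}(\zeta(i)-\delta_i)(\bar s(i)-s^0(i)).
$$

Independence gives $\mathbb E[R(t)^2]\le t$. Since $\delta_t$ is nonincreasing and $\bar s\ge s^0$,

$$
Z(t)\ge Z^0(t)+\delta_t\big(\bar Z(t)-Z^0(t)\big)+R(t)\ge\delta_t\bar Z(t)-Z^0(t)^--|R(t)|.
$$

By (13) and (15), $d_t\to0$ and

$$
\frac{\mathbb E[Z^0(t)^-+|R(t)|]}{t\delta_t}\le\frac{d_t}{\delta_t}\to0.
$$

The variables $\bar s(t)$ are independent given the channel, so the ergodic theorem gives $\bar Z(t)/t\to\bar\eta-r>0$ in probability. Moreover $t\delta_t\ge t^{3/4}$. Consequently,

$$
\Pr\big(Z(t)\ge\tfrac12(\bar\eta-r)t^{3/4}\big)\to1.
$$

The event $M(t)>m_t$ is the event $Z(t)<\theta^{-1}\log(1/m_t)$, and this threshold is $O(\log t)$. Its probability thus tends to zero, as does $\delta_t$.

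The actual and internal costs of a slot agree unless it is overridden, and they never differ by more than $P_{\max}+P_S$. Hence the average cost is $J(\Pi^0)$. ∎

### B. Upper bounds in Theorem 3

Here and in Appendix C, let $\sigma^2:=r(1-r)$, $\Delta(t):=s(t)-r$ and

$$
D(\eta):=C(\eta)-C(r)-c_1(\eta-r).
$$

The function $D$ is convex, bounded and nonnegative, and $D(r)=0$. We have

$$
\mathbb E[\Delta(t)\mid\mathcal F_t]=\eta(t)-r,\qquad\mathbb E[\Delta(t)^2\mid\mathcal F_t]=\sigma^2+(1-2r)(\eta(t)-r).\tag{22}
$$

*The policy.* Fix $\varepsilon\in(0,1/4)$, and then a sufficiently large constant $\ell\ge4$ independent of $K$. With $\bar\gamma:=\gamma(\bar\eta)<1$, put

$$
B:=\theta^{-1}\log\big((K-1)(1-\bar\gamma)\big),\qquad\omega:=\pi/B,\qquad Y(t):=Z(t)+B/2.
$$

Take $K$ so large that $B\ge4\ell$. On $I:=[\ell-1,B-\ell+1]$, define

$$
g(y):=\omega\cot\omega y,\qquad\kappa(y):=\frac{\omega}{\sin\omega y},\qquad w(y):=(\sin\omega y)^{-\varepsilon}.
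$$

Then $\kappa^2=\omega^2+g^2=-g'$. Since $\sin\omega y\ge2\min\{y,B-y\}/B$, we also have $|g|\le\kappa\le3/\ell$. In slot $t$, apply $\mathsf R(\eta(t))$ with

$$
\eta(t)=\begin{cases}\bar\eta&\text{if }Y(t)<\ell,\\ r+\sigma^2g(Y(t))&\text{if }\ell\le Y(t)\le B-\ell,\\0&\text{if }Y(t)>B-\ell.\end{cases}
$$

For large $\ell$, these values lie in $[0,\bar\eta]$. Call a slot *interior* in the middle case.

*Admissibility.* We always have $Y\le B$, so $M(t)\ge e^{-\theta B/2}$. If $Y(t)\ge\ell$, then $M(t+1)\le e^{\theta B/2}$. Otherwise (9) applies with factor $\bar\gamma$. Thus $\mathbb E[M(t+1)\mid\mathcal F_t]\le\bar\gamma M(t)+e^{\theta B/2}$. Iterating,

$$
\mathbb E[M(t+k)\mid\mathcal F_t]\le M(t)+\frac{e^{\theta B/2}}{1-\bar\gamma}\le\Big(1+\frac{e^{\theta B}}{1-\bar\gamma}\Big)M(t)=KM(t).
$$

*Drift in interior slots.* Let $\varphi:=w/\varepsilon$ on $I$, extended to $\mathbb R$ by its tangents at the endpoints. On $I$,

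$$
\varphi'=-gw,\qquad\varphi''=(\kappa^2+\varepsilon g^2)w,\qquad|\varphi'''|\le3\kappa^3w.
$$

The function $\varphi$ is convex, positive and symmetric about $B/2$. Put $L(t):=\mathbb E[\varphi(Y(t+1))-\varphi(Y(t))\mid\mathcal F_t]$.

The logarithmic derivatives of $\kappa$ and $w$ have modulus at most $|g|\le1$. Taylor's formula and (22) therefore give, in an interior slot,

$$
L(t)=\tfrac12\sigma^2w\,\big[\omega^2-(1-\varepsilon)g^2+O(\kappa^2/\ell)\big].
$$

Here the functions are evaluated at $Y(t)$, and the implied constant depends only on $r$. Take $\ell$ so large that the error term is at most $\varepsilon\kappa^2$, and let $\Lambda:=(1+\varepsilon)/(1-2\varepsilon)$. Then

$$
L(t)\le\tfrac12\sigma^2(1-2\varepsilon)\,w\,(\Lambda\omega^2-g^2)\le c_3(\Lambda\omega^2-g^2),\tag{23}
$$

where $c_3:=\frac12\sigma^2(1-2\varepsilon)(1+\Lambda)^{\varepsilon/2}$. The last step holds because $w=(1+g^2/\omega^2)^{\varepsilon/2}$ is at most $(1+\Lambda)^{\varepsilon/2}$ exactly when $\Lambda\omega^2-g^2\ge0$.

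*Drift in the other slots.* By convexity and symmetry,

$$
L(t)\le\begin{cases}\bar\eta(1-r)\varphi'(\ell+1)-(1-\bar\eta)r\,\varphi'(\ell-1)&\text{if }Y(t)<\ell,\\ r\,\varphi'(\ell+1)&\text{if }Y(t)>B-\ell.\end{cases}
$$

For fixed $y\ge\ell-1$, we have $\omega^\varepsilon\varphi'(y)\to-y^{-1-\varepsilon}$ as $B\to\infty$. Also $\bar\eta(1-r)>(1-\bar\eta)r$. For large $\ell$, there is thus a constant $c_4>0$ such that, in both cases and for all large $B$,

$$
L(t)\le-c_4\omega^{-\varepsilon}.\tag{24}
$$

*Cost.* Let $p_T$ be the expected fraction of non-interior slots before $T$. Let $Q_T$ be the average over $t<T$ of $\mathbb E[g(Y(t))^2\mathbf 1\{t\text{ is interior}\}]$. Summing (23) and (24), and using $\varphi\ge0$, gives

$$
c_3Q_T+c_4\omega^{-\varepsilon}p_T\le c_3\Lambda\omega^2+\varphi(B/2)/T.
$$

Hence $\limsup_TQ_T\le\Lambda\omega^2$ and $\limsup_Tp_T=O(\omega^{2+\varepsilon})$. Since $\sum_{t<T}\mathbb E[\eta(t)-r]=\mathbb E[Z(T)]\le B/2$,

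$$
J-C(r)\le\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[D(\eta(t))].
$$

Convexity and boundedness give $D(r+x)=O(|x|)$. By the Cauchy–Schwarz inequality, $J-C(r)=O(\omega)=O(1/\log K)$.

Under (20), take $\ell$ also so large that $D(r+x)\le(c_2+\varepsilon)x^2/2$ for $|x|\le3/\ell$. Then

$$
J-C(r)\le\tfrac12(c_2+\varepsilon)\sigma^4\Lambda\omega^2+O(\omega^{2+\varepsilon}).
$$

Since $\omega\log K\to\pi\theta$, letting $K\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (21). ∎

### C. Lower bound in Theorem 3

We may assume $c_2>0$. Fix $\varepsilon\in(0,1)$, and now set

$$
\delta:=(\log K)^{-3},\quad B:=\theta^{-1}\log(K/\delta^2),\quad\omega:=(1-\varepsilon)\pi/B,\quad\lambda:=\tfrac12c_2\sigma^4\omega^2.
$$

Then $B\sim\theta^{-1}\log K$. It suffices to show that every uniformly $K$-admissible policy has $J-C(r)\ge\lambda-o(B^{-2})$. We may restrict attention to policies with $J-C(r)\le\lambda$. All estimates below hold as $K\to\infty$, uniformly over these policies.

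*Step 1: constructing a buffer.* Define

$$
W(t):=\sum_{k\ge0}(1+\delta)^{-k}\,\mathbb E\Big[\frac{M(t+k)}{M(t)}\,\Big|\,\mathcal F_t\Big].
$$

For large $K$, Lemma 1 gives $1\le W(t)\le K(1+\delta)/\delta\le e^{\theta B}$. Separating the term $k=0$ yields

$$
W(t)=1+(1+\delta)^{-1}\,\mathbb E\big[e^{-\theta\Delta(t)}W(t+1)\mid\mathcal F_t\big].
$$

Put $Y(t):=\theta^{-1}\log W(t)\in[0,B]$ and $\xi(t):=Y(t+1)-Y(t)-\Delta(t)$. Then $|\xi|\le B+1$ and

$$
\mathbb E[e^{\theta\xi(t)}\mid\mathcal F_t]\le1+\delta.\tag{25}
$$

*Step 2: the error $\xi$ is small.* Write $\langle X\rangle$ for the limit of $T^{-1}\sum_{t<T}\mathbb E[X(t)]$ along a fixed sequence $T\to\infty$. The sequence is chosen so that this limit exists for the finitely many bounded processes used below.

Let $d:=\langle\eta-r\rangle$. Since $\mathbb E[Z(T)]\ge-\theta^{-1}\log K$, we have $d\ge0$. By (18),

$$
c_1d+\langle D(\eta)\rangle\le J-C(r)\le\lambda,\tag{26}
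$$

so $d=O(B^{-2})$. As $Y$ is bounded, $\langle\xi\rangle=-d$. Hence (25) gives

$$
\langle e^{\theta\xi}-1-\theta\xi\rangle\le\delta+\theta d=O(B^{-2}).
$$

The function $e^{\theta x}-1-\theta x$ dominates a positive multiple of $\min\{x^2,|x|\}$. Moreover,

$$
\xi^2\le(B+1)\min\{\xi^2,|\xi|\},\qquad|\xi|\le B^{-1}+B\min\{\xi^2,|\xi|\}.
$$

Next, let $\bar\xi(t):=\mathbb E[\xi(t)\mid\mathcal F_t]$. Jensen's inequality in (25) gives $\bar\xi\le\delta/\theta$, so $|\bar\xi|\le2\delta/\theta-\bar\xi$. Altogether,

$$
\langle|\xi|+\xi^2\rangle=O(B^{-1}),\qquad\langle|\bar\xi|\rangle\le2\delta/\theta+d=O(B^{-2}).\tag{27}
$$

*Step 3: a test function.* Let $\phi(y):=-c_2\sigma^2\log\cos(\omega(y-B/2))$. For large $B$, the cosine is bounded away from zero on $[-1,B+1]$. On this interval, $\phi^{(j)}=O(B^{-j})$ for $j=1,2,3$, and differentiation gives

$$
\frac{\sigma^2}{2}\phi''-\frac{(\phi')^2}{2c_2}=\lambda.\tag{28}
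$$

Expanding from $Y$ to $Y+\Delta$, and then to $Y+\Delta+\xi$, we get

$$
\phi(Y+\Delta+\xi)-\phi(Y)=\phi'(Y)\Delta+\tfrac12\phi''(Y)\Delta^2+\phi'(Y)\xi+O\big(B^{-3}+B^{-2}(|\xi|+\xi^2)\big).
$$

The left side telescopes, so its average is zero. By (27), both $\langle\phi'(Y)\xi\rangle=\langle\phi'(Y)\bar\xi\rangle$ and the average remainder are $O(B^{-3})$. Put $v:=\phi'(Y)+\frac12(1-2r)\phi''(Y)$. Using (22), we obtain

$$
\big\langle v(\eta-r)+\tfrac12\sigma^2\phi''(Y)\big\rangle=O(B^{-3}).\tag{29}
$$

*Step 4: conclusion.* Let $0<c'<c_2$. By (20), there is $x_0>0$ such that $D(r+x)\ge c'x^2/2$ for $|x|\le x_0$. By convexity, $D(r+x)\ge c'x_0|x|/2$ for $|x|>x_0$. Thus $D(r+x)+vx\ge-v^2/(2c')$ whenever $|v|\le c'x_0/2$.

Since $c'$ is arbitrary, $v=O(B^{-1})$ and $v^2=\phi'(Y)^2+O(B^{-3})$, it follows that

$$
D(\eta)+v(\eta-r)\ge-\frac{\phi'(Y)^2}{2c_2}-o(B^{-2}),
$$

uniformly in $\eta$ and $Y$. Combining this with (26), (29) and (28) gives

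$$
J-C(r)\ge\langle D(\eta)\rangle\ge\Big\langle\frac{\sigma^2}{2}\phi''(Y)-\frac{\phi'(Y)^2}{2c_2}\Big\rangle-o(B^{-2})=\lambda-o(B^{-2}).
$$

Letting $K\to\infty$ and then $\varepsilon\to0$ proves the lower bound in (21). ∎

## References

[1] V. S. Varma, R. Postoyan, D. E. Quevedo and I.-C. Morărescu, "Transmission power policies for energy-efficient wireless control of nonlinear systems," arXiv:2111.09474, 2021. Our comments refer to this version.

[2] K. Gatsis, A. Ribeiro and G. J. Pappas, "Optimal power management in wireless control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] V. S. Varma, A. M. de Oliveira, R. Postoyan, I.-C. Morărescu and J. Daafouz, "Energy-efficient time-triggered communication policies for wireless networked control systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] K. Gatsis, M. Pajic, A. Ribeiro and G. J. Pappas, "Opportunistic control over shared wireless channels," *IEEE Trans. Autom. Control*, vol. 60, 2015.

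[5] L. Su, V. Gupta and G. Chesi, "Stabilization of linear systems across a time-varying AWGN fading channel," arXiv:1907.13024, 2019.

[6] P. Tallapragada, M. Franceschetti and J. Cortés, "Event-triggered second-moment stabilization of linear systems under packet drops," arXiv:1609.02963, 2016.

[7] S. Bose and P. Tallapragada, "Event-triggered second-moment stabilisation under action-dependent Markov packet drops," *IET Control Theory Appl.*, 2021.

[8] A. I. Maass, D. Nešić, R. Postoyan, V. S. Varma and S. Lasaulce, "Transmit power policies for stochastic stabilisation of multi-link wireless networked control systems," arXiv:2212.05471, 2022.

[9] B. Hu and T. A. Tamba, "Co-design of optimal transmission power and controller for networked control systems under state-dependent Markovian channels," arXiv:2011.13980, 2020.

[10] V. S. Varma, R. Postoyan, D. E. Quevedo and I.-C. Morărescu, "Event-triggered transmission policies for nonlinear control systems over erasure channels," *IEEE Control Syst. Lett.*, vol. 7, 2023.

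[11] A. Sahai and Q. Xu, "The anytime reliability of constrained packet erasure channels with feedback," *Proc. Allerton Conf.*, 2004.

[12] I.-H. Hou, V. Borkar and P. R. Kumar, "A theory of QoS for wireless," *Proc. IEEE INFOCOM*, 2009.

[13] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] B. Ata, J. M. Harrison and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, vol. 15, 2005.

[15] F. B. Knight, "Brownian local times and taboo processes," *Trans. Amer. Math. Soc.*, vol. 143, 1969.
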